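# Top-$k$ eXtreme Contextual Bandits with Pinned Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen et al. (2021) motivate their arm hierarchy by mean rewards whose gradient in the arm $a$ is at most $1/\|x-a\|$ at context $x$. We determine the minimax regret of this model. On a large $d$-dimensional grid of $A$ arms, with function class $\mathcal F$, it is
$$\Theta\Big((kT)^{\frac{d+1}{d+2}}(\log A\,\log|\mathcal F|)^{\frac1{d+2}}+k\sqrt{T\log|\mathcal F|}\Big).$$
Logarithmic dependence on $A$ is therefore attainable, but $\sqrt T$ regret is not.

We then let the realized rewards obey the same condition, so that similar arms share their noise. The regret now depends on how far a set of $k-1$ arms can lie from all other arms, because such a set can pin every slot but one. For fixed $k\ge2$, the exponent of $T$ is $3/5$ if $d=1$ and $d/(d+1)$ otherwise. The total regret can decrease polynomially in $k$, and on some catalogs its exponent depends on the parity of $k$. These results follow from lower and upper bounds that hold for every arm geometry.

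## 1 Introduction

In the top-$k$ contextual bandit problem, a learner sees a context, displays $k$ distinct arms out of $A$, and collects the sum of their rewards. The standard example is a store that fills $k$ advertising slots from a catalog of millions. Without structure, the regret is polynomial in $A$. Sen et al. (2021) give the bound $O(k\sqrt{T\log A\log(|\mathcal F|T)})$ when a hierarchy splits the arms, for each context, into $O(\log A)$ groups of equal mean reward.

Their case for such a hierarchy is geometric. Contexts and arms are points of $\mathbb R^d$, and the mean reward obeys the *gradient condition*, whose constant we normalize to one:
$$\|\nabla_a f^*(x,a)\|\le 1/\|x-a\|.\tag{1}$$
Under (1), rewards are only approximately constant on groups. Accuracy $\delta$ takes $Z\asymp\delta^{-d}\log A$ groups and adds $k\delta\sqrt Z\,T$ to their bound. On a large catalog this gives $T^{3/4}$ for $d=1$ and nothing sublinear for $d\ge2$. It remains open what regret (1) permits, and whether extra slots can improve it.

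There is a natural way for slots to help. Two similar products shown to one user receive similar rewards, so their difference is less noisy than either reward. The top-$k$ benchmark obstructs this. If $k-1$ arms are clearly better than the rest, they *pin* $k-1$ slots, and comparing two other arms requires evicting one of them. The cost of eviction is limited by the distance from these $k-1$ arms to the rest of the catalog, which we call their *isolation*.

Our **main contributions** are the following.

- We prove two lower bounds for arbitrary arm geometries, one for free slots and one for pinned slots (Theorem 1). They hold for all learners, regardless of computation.
- We give an algorithm that matches them. For every geometry and fixed $k$, this determines the minimax regret up to a factor $\log^{3/2}T$ and an additive $\sqrt{T\log|\mathcal F|}$ (Theorem 2).
- For the gradient condition on a grid, we find the joint dependence on $k,T,A$ and $|\mathcal F|$ up to constants, apart from one logarithm when $d=2$ (Theorem 3). We also construct a catalog on which odd $k$ is polynomially worse than even $k$ (Corollary 1).

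## 2 Related Work

**Top-$k$ Contextual Bandits:** Kale et al. (2010) obtain $\tilde O(\sqrt{kAT\log|\Pi|})$ regret against a policy class $\Pi$. Qin and Zhang (2026) obtain the corresponding rate with regression oracles. Neither uses arm geometry. Applying the former to $k$ representatives of each group gives the right exponent of $T$ under (1), but its leading term is too large by a factor $k^{1/(d+2)}$. Our algorithm uses exponential weights (Auer et al., 2002) with a variance bonus in the manner of Beygelzimer et al. (2011).

**Lipschitz Bandits:** The exponent $(d+1)/(d+2)$ for a single play is classical, as are lower bounds built from hidden bumps (Kleinberg, 2004; Kleinberg et al., 2008). Krishnamurthy et al. (2019) treat policy classes, and Chakraborty et al. (2026) treat several agents. When only the means are smooth, our contribution is the sharp dependence on the remaining parameters.

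**Multi-Point Feedback:** Thune and Seldin (2018) estimate loss differences from two observations. Cesa-Bianchi et al. (2017) chain estimates across scales. The closest work is Eldowa et al. (2026), who use differences along a tree of actions and obtain $\tilde O(\sqrt T)$ regret for two-point Lipschitz bandits with $d\le2$. Eldowa and Gaillard (2026) study the contextual version. Our pair probe comes from this line of work.

Those papers compete with one best action per round, so slots are never pinned. Against $k$ distinct arms under (1), we show that $\sqrt T$ is impossible even for $d=1$. The new term in our bounds resembles the cost of paid observations (Seldin et al., 2014), with a price set by the geometry.

## 3 Top-$k$ Contextual Bandits with an Arm Metric

### 3.1 The Problem

The arm set $\mathcal A$ has size $A>k$. A context $x$ consists of a *location* $y$ and an integer *tag* carrying any other features. The location determines a known pseudometric $\rho_y\le1$ on $\mathcal A$. We drop the subscript when $y$ is fixed. The pairs $(x_t,r_t)$, with $r_t\in[0,1]^{\mathcal A}$, are i.i.d. from an unknown distribution $\mathcal D$.

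**Assumption 1 (Lipschitz Realizability).** The learner knows a class $\mathcal F$ of at most $n$ functions with values in $[0,1]$. Each $f(x,\cdot)$ is 1-Lipschitz for $\rho_y$, and $\mathbb E[r_t(a)\mid x_t]=f^*(x_t,a)$ for some $f^*\in\mathcal F$.

**Assumption 2 (Noise).** For a known $\nu\in[0,1]$, almost surely $|r_t(a)-r_t(b)|\le\rho_{y_t}(a,b)+\nu$ for all arms $a,b$.

For $\nu=1$, Assumption 2 is vacuous, as in Sen et al. For $\nu=0$, the realized rewards are Lipschitz.

**Feedback Model and Regret.** The learner sees $x_t$, plays a *slate* $S_t$ of $k$ distinct arms, and observes their rewards. This is the most informative feedback that Sen et al. allow, so our lower bounds also cover their censored feedback. Let
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|=k}\sum_{a\in S}f^*(x_t,a)-\sum_{a\in S_t}f^*(x_t,a)\Big],\qquad R^*=\sup_{\mathcal F}\ \inf_{\rm learner}\ \sup_{\mathcal D}R(T).$$
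Write $L=\log n$. Throughout, $n\ge2$ and $(kT)^4\le n\le e^{T/C_0}$ for a large constant $C_0$. In particular, $T$ and $L$ are large. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

**Geometry.** For $E\subseteq\mathcal A$, let $Z(\delta;E)$ be the largest number of arms of $E$ with pairwise distances greater than $\delta$. The *isolation* of a set $B$ is
$$g(B)=\min\{\rho(a,b):a\in B,\ b\notin B\}.$$
We set $g(\emptyset)=\infty$ and $\rho(a,\emptyset)=1$.

### 3.2 Lower Bounds

**Theorem 1.** *Fix a location and $\delta,\lambda\in(0,1]$.*

*(a) Let $1\le m\le k$. If there are $Z\ge16k/m$ sets of $m$ arms at mutual distance at least $\delta$, then*
$$R^*\gtrsim m\min\Big\{T\delta,\ (\delta+\nu)\sqrt{(1+Z/k)TL}\Big\}.$$

*(b) Let $|B|=k-1$ and $g=g(B)$. If there are $Z\ge32k$ arms at mutual distance at least $\delta$, each at distance at least $\lambda$ from $B$, then*
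$$R^*\gtrsim\min\Big\{T\delta,\ Tg,\ (\lambda+\nu)\sqrt{ZTL},\ \big(g(\delta+\nu)^2ZLT^2\big)^{1/3}\Big\}.$$

The last two terms in (b) correspond to the learner's two options. It can explore in its one free slot, at noise level $\lambda+\nu$. Or it can pay about $g$ for a second slot and compare neighbors, at noise level $\delta+\nu$. The proof is in Appendix A.

### 3.3 An Algorithm with Pair Probes

Let $\delta_j=2^{-j}$. Given $\epsilon>0$, let $J$ and $J'$ be the least nonnegative integers with $k\delta_J\le2\epsilon$ and $\delta_{J'}\le2\epsilon$. For each location and each set $B$ of $k-1$ arms, the algorithm also takes a partition of $\mathcal A\setminus B$ into *shells* $E$, each with a level $i_E\le J'$. These parameters are chosen in the proofs.

**Hierarchy.** For $E\subseteq\mathcal A$ and $0\le j\le J$, take a maximal subset of $E$ with pairwise distances greater than $\delta_j$. Link each arm of $E$ to its nearest point at level $J$, and each point at level $j+1$ to its nearest point at level $j$. Let $Q_j(a)$ be the set of arms with the same level-$j$ ancestor as $a$. These cells are nested. At level $j$ there are at most $Z(\delta_j;E)$ of them, each of diameter at most $4\delta_j$. Level $0$ has one cell.

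**Probes.** Let $q$ be a distribution on $E$. A *single probe* draws $a\sim q$. A *pair probe over $(i,j]$* draws $a\sim q$, then a level $l\in(i,j]$ with probability
$$w_l\propto(\delta_l+\nu)\sqrt{Z(\delta_l;E)},$$
and then $b\sim q(\cdot\mid Q_{l-1}(a))$. If $i=j$, it sets $b=a$. Both $a$ and $b$ have law $q$.

**Classifying slates.** The algorithm maintains a distribution $P_t$ on $\mathcal F$, initially uniform. Let $S_f$ be a top-$k$ slate of $f(x_t,\cdot)$ and let $p(a)=P_t(a\in S_f)$. An arm is *heavy* if $p(a)>1/2$ and *light* otherwise. Split $S_f$ into its heavy part $B_f$ and its light part $\Lambda_f$. Call $f$ *lone* if $|\Lambda_f|=1$.

If one set $B$ equals $B_f$ for more than half of the $P_t$-mass of lone functions, call the lone functions with $B_f=B$ *pinned*. Call every other $f$ with $\Lambda_f\ne\emptyset$ *free*. Define masses $\omega,\omega_E$ and distributions $q_{\rm free}$ on $\mathcal A$ and $q_E$ on each shell $E$ by
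$$\omega\, q_{\rm free}(a)=P_t(f\text{ free},\,a\in\Lambda_f),\qquad \omega_E\,q_E(a)=P_t(f\text{ pinned},\,\Lambda_f=\{a\}).$$
Parts of mass zero are ignored. Put $\gamma=\frac12(1+g(B)/\epsilon)^{-1}$.

> **Algorithm 1 (round $t$).**
> 1. Receive $x_t$ and draw $f\sim P_t$.
> 2. With probability $1/2$, or if $\Lambda_f=\emptyset$, play $S_f$ and go to step 6.
> 3. If $f$ is free, draw $\max\{1,\lfloor|\Lambda_f|/2\rfloor\}$ independent pair probes from $q_{\rm free}$ over $(0,J]$. If it is also lone, draw $f'\sim P_t$ conditioned on being lone with $B_{f'}\ne B_f$, and evict an arm of $B_f\setminus B_{f'}$.
> 4. If $f$ is pinned, let $E$ be the shell of its light arm. With probability $1-\gamma$, draw a single probe from $q_E$. Otherwise evict the arm of $B$ nearest to $\mathcal A\setminus B$ and draw a pair probe from $q_E$ over $(i_E,J']$.
> 5. Play the probe arms and the unevicted arms of $B_f$, padded to size $k$ with arms of $S_f$.
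> 6. Update $P_t$ as in Lemma 3, using the estimates of Lemma 4.

### 3.4 Minimax Regret for Every Geometry

Define
$$\Psi_{\rm free}=\sup_{y,\delta}\ \min\Big\{kT\delta,\ (\delta+\nu)\sqrt{kZ(\delta;\mathcal A)TL}\Big\},$$
$$\Psi_{\rm pin}=\sup_{y,B,\lambda,\delta}\ \min\Big\{T\delta,\ (\lambda+\nu)\sqrt{ZTL},\ \big(g(B)(\delta+\nu)^2ZLT^2\big)^{1/3}\Big\}.$$
Here $\delta,\lambda\in(0,1]$. In the second line, $|B|=k-1$ and $Z=Z(\delta;\{a:\rho(a,B)\ge\lambda\})$.

**Theorem 2.** *Let $\Psi=k\sqrt{TL}+\Psi_{\rm free}+\Psi_{\rm pin}$. For every family of pseudometrics and every $\nu$,*
$$R^*+\sqrt{TL}\gtrsim\Psi/k\qquad\text{and}\qquad R^*\lesssim\Psi\log^{3/2}T.$$

The proof is in Appendix B. Its key step is that a probe costs only a constant multiple of the regret that $P_t$ already incurs, unless it evicts an arm from the one pinned set.

## 4 eXtreme Contextual Bandits under the Gradient Condition

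Now let the arms and the location $y\notin\mathcal A$ be points of $\mathbb R^d$. Define
$$\rho_y(a,b)=\min\Big\{1,\ \inf\int\frac{|dz|}{\|z-y\|}\Big\},$$
where the infimum is over paths from $a$ to $b$ that avoid $y$. By McShane's extension theorem, a function $\mathcal A\to[0,1]$ is 1-Lipschitz for $\rho_y$ exactly when it has a locally Lipschitz extension satisfying (1) almost everywhere.

Tags are only a convenience here. Our hard instances use finitely many tags at one location and have Lipschitz constant $1/4$. Each tag can therefore be replaced by its own point very close to $y$, which makes the contexts points of $\mathbb R^d$ as in Sen et al.

In this section, $C_0$ and the hidden constants may depend on $d$.

**Theorem 3.** *Let $\mathcal A=\{1,\dots,N\}^d$ with $A=N^d\ge(kT)^4$, and suppose $\tau:=T/(L\log A)\ge1$. Then $R^*\asymp k\sqrt{TL}+T\phi$, where $\phi$ is as follows.*

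| Noise | Slots | Dimension | $\phi$ |
|---|---|---|---|
| $\nu=1$ | $k\ge1$ | $d\ge1$ | $k(k\tau)^{-1/(d+2)}$ |
| $\nu=0$ | $k=1$ | $d\ge1$ | $\tau^{-1/(d+2)}$ |
| $\nu=0$ | $k\ge2$ | $d=1$ | $\sqrt{k/\tau}+\tau^{-2/5}$ |
| $\nu=0$ | $k\ge2$ | $d\ge2$ | $k(k\tau)^{-1/d}+(k^{1/d}\tau)^{-1/(d+1)}$ |

*In the last row with $d=2$, the upper bound has an extra factor $\log T$.*

The first row is the model of Sen et al. In the last two rows, the second summand is the cost of pinned slots.

For $d\ge3$ and $2\le k\le\tau^{1/d^2}$, that summand dominates. The regret, *summed over all $k$ slots*, then decreases like $k^{-1/(d(d+1))}$. The reason is that a larger pinned set must reach farther from the context, where (1) allows only a small gap between neighboring arms.

Isolation can also depend on $k$ arithmetically.

**Corollary 1.** *In Theorem 3, place two arms at every grid point. Let $\nu=0$ and $d\ge3$. With constants depending on $d$ and $k$,*
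$$R^*\asymp\begin{cases}T\tau^{-1/d}&k\text{ even},\\ T\tau^{-1/(d+1)}&k\ge3\text{ odd}.\end{cases}$$

Both results are proved in Appendix C.

## 5 Discussion

Under the gradient condition, a hierarchy makes the regret logarithmic in the number of arms but cannot make it $\sqrt T$. For fixed $k$, shared noise improves the exponent, and isolation limits the improvement.

Several questions remain. Our algorithm enumerates $\mathcal F$, and we do not know whether a regression oracle can attain the same rates. For general geometries our bounds differ by a factor $k$ as well as logarithms. Finally, our upper bounds assume that all displayed rewards are observed. Censoring could prevent two neighbors from being observed together, and its exact effect is open.

## Appendix A: Lower Bound Analysis

**Construction.** Fix the location. Take sets $C_1,\dots,C_Z$ at mutual distance at least $\delta$, and a possibly empty set $B$ at distance at least $\delta/2$ from each of them. The bumps
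$$\varphi_z(a)=\big(1-4\rho(a,C_z)/\delta\big)_+$$
have disjoint supports and vanish on $B$. A slate *hits* $z$ if it meets the support of $\varphi_z$.

The tag in round $t$ is a uniformly random vector $(z_{t,1},\dots,z_{t,n})\in[Z]^n$. Let $\epsilon\le\delta/64$ and $u=64\epsilon/(\delta+\nu)\le1$. The rewards are
$$r_t(a)=\frac12+\frac{g(B)}{16}\mathbf 1\{a\in B\}+\frac{\delta+\nu}{64}\sum_{z=1}^Z\xi_z\varphi_z(a)+\frac{\rho(a,B)+\nu}{16}\mathbf 1\{a\notin B\}\,\xi_0,$$
where the second term is omitted if $B=\emptyset$.

The $\xi$'s are drawn afresh each round and are independent given the tag. The variable $\xi_0$ has density $h(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and $\xi_1,\dots,\xi_Z$ are signs. Under $\mathbb P_0$ all signs have mean zero. Under $\mathbb P_i$, for $i\in[n]$, the sign with index $z_{t,i}$ has mean $u$ instead. The mean reward under $\mathbb P_i$ is thus
$$f_i(x_t,a)=\frac12+\frac{g(B)}{16}\mathbf 1\{a\in B\}+\epsilon\,\varphi_{z_{t,i}}(a).$$
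Let $\mathcal F=\{f_1,\dots,f_n\}$.

All rewards lie in $[0,1]$. Each $\varphi_z$ is $4/\delta$-Lipschitz, and at most two of them enter any difference $r_t(a)-r_t(b)$. Hence
$$|r_t(a)-r_t(b)|\le\big(\tfrac1{16}+\tfrac18+\tfrac1{16}\big)\rho(a,b)+\nu.$$
Each $f_i$ is $1/8$-Lipschitz. So both assumptions hold.

**Lemma 1.** *Let $K_t$ be the KL divergence of $\mathbb P_i$ from $\mathbb P_0$ for the round-$t$ observation, given the past, the context and the slate. If $S_t$ does not hit $z_{t,i}$, then $K_t=0$. Always $K_t\le u^2$. If $S_t=B\cup\{a\}$ and $\rho(C_z,B)\ge\lambda$ for all $z$, then $K_t\le(32\pi)^2\epsilon^2/(\lambda+\nu)^2$.*

*Proof.* The two laws differ in one sign, which affects the observation only after a hit. The divergence between the two laws of that sign is at most $u^2$.

For the last claim, let $a$ lie in the support of $\varphi_z$ with $z=z_{t,i}$. Then $\rho(a,B)\ge\rho(C_z,B)-\delta/4\ge\lambda/2$. The rewards on $B$ are deterministic, so the observation is equivalent to $\xi_0+\alpha\xi_z$, where $0\le u\alpha\le32\epsilon/(\lambda+\nu)$.

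Write $h_\pm=h(\cdot\mp\alpha)$. The density of this variable is $(h_++h_-)/2$ under $\mathbb P_0$, and $\mathbb P_i$ adds $u(h_+-h_-)/2$. Bounding KL by $\chi^2$,
$$K_t\le\frac{u^2}2\int\frac{(h_+-h_-)^2}{h_++h_-}\le u^2\int\big(\sqrt{h_+}-\sqrt{h_-}\big)^2\le u^2(2\alpha)^2\int\big((\sqrt h)'\big)^2=\pi^2u^2\alpha^2.\qquad\square$$

A *counter with budget $W$* is an array $w_t(z)\in[0,1]$, with $w_t$ determined by $S_t$, such that always $\sum_{t,z}w_t(z)\le W$. It *overflows for $i$* if
$$\sum_tw_t(z_{t,i})>3W/Z+2L.$$

**Lemma 2.** *Let $Z\le32kT$. Suppose two counters $w^1,w^2$ with budgets $W_1,W_2$, and numbers $\iota_1,\iota_2\ge0$, satisfy*
$$K_t\le\sum_{s=1,2}\iota_sw^s_t(z_{t,i})\ \text{ for all }i,t,\qquad\sum_{s=1,2}\iota_s(3W_s/Z+2L)\le L/8.$$
*Then for some $i$, with $\mathbb P_i$-probability at least $1/2$, neither counter overflows for $i$.*

*Proof.* We first show that few indices can overflow, whatever the learner does. Let $\ell=\lceil Z\log(ZT)\rceil$. For a set $I$ of $\ell$ indices, put
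$$\kappa_{t,z}=|\{i\in I:z_{t,i}=z\}|,\qquad \Xi_I=\sum_{t,z}(\kappa_{t,z}-3\ell/Z)_+.$$
For $\Sigma\subseteq[Z]$, the sum $\sum_{z\in\Sigma}\kappa_{t,z}$ is binomial, so its exponential has expectation at most $e^{2\ell|\Sigma|/Z}$. Therefore
$$\mathbb E\,e^{\sum_z(\kappa_{t,z}-3\ell/Z)_+}\le\sum_{\Sigma\subseteq[Z]}\mathbb E\,e^{\sum_{z\in\Sigma}(\kappa_{t,z}-3\ell/Z)}\le(1+e^{-\ell/Z})^Z.$$
Independence across rounds gives $\mathbb Ee^{\Xi_I}\le e$. By Markov's inequality and a union bound, $\Xi_I\le2\ell L$ for all $I$, except with probability $e\,n^{-\ell}$. On this event every counter satisfies
$$\sum_{i\in I}\sum_tw_t(z_{t,i})=\sum_{t,z}w_t(z)\kappa_{t,z}\le\ell(3W/Z+2L),$$
so it overflows for fewer than $\ell$ indices.

Let $O_i$ be the event that some counter overflows for $i$. Since $T$ is large, $2\ell+e\le(kT)^2\le\sqrt n$. Thus
$$p_0:=\frac1n\sum_i\mathbb P_0(O_i)\le\frac{2\ell+e}n\le n^{-1/2}.$$

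Now stop the interaction when the first slate causing an overflow for $i$ has been chosen, before its rewards are seen. The stopped history determines $O_i$. By the chain rule, its divergence between $\mathbb P_i$ and $\mathbb P_0$ is at most $L/8$.

Let $p_1=\frac1n\sum_i\mathbb P_i(O_i)$. Data processing and joint convexity of the binary divergence, as in Gerchinovitz et al. (2020), give
$$L/8\ge\mathrm{kl}(p_1,p_0)\ge p_1L/2-\log2.$$
Since $L$ is large, $p_1\le1/2$. $\square$

**Proof of Theorem 1(a).** Take $B=\emptyset$ and the given sets $C_z$. We may assume $Z\le32kT$, because at that value the minimum already equals $T\delta$. Use these counters:

- $w^1_t(z)=\mathbf 1\{S_t\text{ hits }z\}$, with $W_1=\min(k,Z)T$ and $\iota_1=u^2$.
- $w^2_t(z)=\min\{1,|S_t\cap\operatorname{supp}\varphi_z|/m\}$, with $W_2=kT/m$ and $\iota_2=0$.

Lemma 2 applies when $\epsilon$ is a small constant times $\min\{\delta,(\delta+\nu)\sqrt{(1+Z/k)L/T}\}$.

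The regret in round $t$ is at least $m\epsilon(1-w^2_t(z_{t,i}))$. Without overflow, $\sum_tw_t^2(z_{t,i})\le3T/16+2L\le T/2$. So the expected regret under some $\mathbb P_i$ is at least $m\epsilon T/4$. $\square$

**Proof of Theorem 1(b).** Assume $g>0$. At most $k-1$ of the given arms are at distance less than $\delta/2$ from $B$. Discard them and use the rest as singletons $C_z$. This at most halves $Z$, leaves $Z\ge16$, and lets us assume $\lambda\ge\delta/2$. We may again assume $Z\le32kT$, because at that value the minimum equals $T\min(\delta,g)$.

Let $\epsilon T$ be a small constant times the claimed minimum, so that $\epsilon\le g/32$. Under $\mathbb P_i$, the slate $B\cup C_{z_{t,i}}$ is optimal. A slate that does not hit $z_{t,i}$ loses at least $\epsilon$. A slate that omits $j\ge1$ arms of $B$ loses at least $j(g/16-\epsilon)\ge jg/32$.

Modify the learner as follows. From the first round in which its total number of omissions would exceed $\epsilon T/g$, it plays only slates containing $B$. If this switch occurs, the original learner has regret at least $\epsilon T/32$. For the modified learner, use these counters:

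- $w^1_t(z)=\mathbf 1\{B\subseteq S_t,\ S_t\text{ hits }z\}$, with $W_1=T$ and $\iota_1=(32\pi)^2\epsilon^2/(\lambda+\nu)^2$.
- $w^2_t(z)=\mathbf 1\{B\not\subseteq S_t,\ S_t\text{ hits }z\}$, with $W_2=2\epsilon T/g\le T/16$ and $\iota_2=u^2$.

The second budget is valid because a slate with $j\ge1$ omissions hits at most $j+1\le2j$ bumps. We have
$$\frac1L\sum_s\iota_s(3W_s/Z+2L)\lesssim\frac{\epsilon^2}{\delta^2}+\frac{\epsilon^2T}{(\lambda+\nu)^2ZL}+\frac{\epsilon^3T}{g(\delta+\nu)^2ZL}.$$
Our choice of $\epsilon$ makes this as small as needed, so Lemma 2 applies.

Without overflow, the modified learner hits $z_{t,i}$ in at most $3(T+T/16)/16+4L\le T/2$ rounds. Whether or not the switch occurs, the original learner then has regret at least $\epsilon T/32$. For some $i$, this happens with probability at least $1/2$. $\square$

## Appendix B: Upper Bound Analysis

**Notation.** Let $\mathbb E_t$ condition on the past and $x_t$. Write $\mu=f^*(x_t,\cdot)$ and $G_t(f)=\sum_{a\in S_f}\mu(a)$. The regret of $P_t$ is $\bar R_t=G_t(f^*)-\mathbb E_{f\sim P_t}G_t(f)$. Put
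$$D(E;i,j)=\sum_{i<l\le j}(\delta_l+\nu)\sqrt{Z(\delta_l;E)},\qquad\lambda_E=\max_{a\in E}\rho(a,B).$$

**Proposition 1.** *Suppose $V\ge k^2$ and, for every location and every $B$ of size $k-1$,*
$$kD(\mathcal A;0,J)^2\le V,\tag{2}$$
$$\sum_{\text{shells }E}\Big[1+(\lambda_E+\nu)^2Z(\delta_{i_E};E)+\big(1+g(B)/\epsilon\big)D(E;i_E,J')^2\Big]\le V,\tag{3}$$
*with $\infty\cdot0=0$. Then Algorithm 1, with learning rate $\eta=\sqrt{L/(VT)}$, has regret $\lesssim\epsilon T+\sqrt{VTL}$.*

Since $\eta k\le1$, this follows by combining the next three lemmas.

**Lemma 3.** *Suppose the learner has estimates $\hat G_t(f)$, and numbers $v_t(f)$ known before it plays, such that*
$$|\mathbb E_t\hat G_t(f)-G_t(f)|\le\beta,\qquad\mathbb E_t\hat G_t(f)^2\le v_t(f),\qquad\mathbb E_{f\sim P_t}v_t(f)\le V'.$$
*Let $\eta k\le1$. Set $\tilde G_t(f)=k$ if $\eta v_t(f)>k$, and $\tilde G_t(f)=\min\{\hat G_t(f),1/\eta\}+\eta v_t(f)$ otherwise. Then the update $P_{t+1}\propto P_te^{\eta\tilde G_t}$ gives*
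$$\mathbb E\sum_t\bar R_t\le L/\eta+T(2\beta+5\eta V'+4\eta k^2).$$

*Proof.* We have $z-\eta z^2\le\min\{z,1/\eta\}\le z$ and $0\le G_t\le k$. In both cases of the definition, it follows that
$$G_t-\beta\le\mathbb E_t\tilde G_t\le G_t+\beta+\eta v_t,\qquad\mathbb E_t\tilde G_t^2\le2v_t+2k^2,\qquad\eta\tilde G_t\le2.$$
Since $e^z\le1+z+2z^2$ for $z\le2$, telescoping $\log P_t(f^*)$ gives
$$\sum_t\tilde G_t(f^*)\le L/\eta+\sum_t\mathbb E_{f\sim P_t}\big[\tilde G_t(f)+2\eta\tilde G_t(f)^2\big].$$
Take expectations. $\square$

**Lemma 4.** *Under (2) and (3), Algorithm 1 provides such estimates with $\beta=8\epsilon$ and $V'\lesssim V$.*

*Proof.* Condition also on the reward vector $r$. For a distribution $q$ on $E$ and an arm $a'$ in its support, let $r_j(a')$ be the $q$-average of $r$ over $Q_j(a')$. Every second-moment bound below can be computed without knowing $r$.

*One probe.* For a pair probe over $(i,j]$, put
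$$X(a')=\frac{\mathbf 1\{a\in Q_l(a')\}\,(r(a)-r(b))}{w_l\,q(Q_l(a'))},$$
and $X=0$ if $i=j$. Its mean telescopes to $r_j(a')-r_i(a')$. Since $|r(a)-r(b)|\le8(\delta_l+\nu)$,
$$\mathbb EX(a')^2\le v_X(a'):=\sum_{i<l\le j}\frac{64(\delta_l+\nu)^2}{w_l\,q(Q_l(a'))},\qquad\sum_{a'}q(a')v_X(a')\le64D(E;i,j)^2.$$

A single probe is played together with all of $B$. Let $\bar r(a)$ be the reward of the arm of $B$ nearest to $a$, or $0$ if $B=\emptyset$. Define its cell averages $\bar r_i$ in the same way, and put
$$Y(a')=\bar r_i(a')+\frac{\mathbf 1\{a\in Q_i(a')\}\,(r(a)-\bar r(a))}{q(Q_i(a'))},\qquad i=i_E.$$
Its mean is $r_i(a')$. Its second moment is at most $v_Y(a'):=2+2(\lambda_E+\nu)^2/q(Q_i(a'))$. The $q$-average of $v_Y$ is at most $2+2(\lambda_E+\nu)^2Z(\delta_i;E)$.

*Free functions.* Let $M\le k$ be the number of probes drawn in step 3, or zero if that step is not used. Then $\omega/6\le\mathbb EM\le\omega/2$. Put
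$$\hat r_{\rm free}=\frac1{\mathbb EM}\sum_{s=1}^M\big(r(a_s)+X_s\big).$$
The summands are i.i.d., independent of $M$, with mean $r_J\in[0,1]$. So $\hat r_{\rm free}$ has mean $r_J$ and second moment at most $(2+2v_X+k)/\mathbb EM$. Summed against $\omega q_{\rm free}$, this bound is $\lesssim k+D(\mathcal A;0,J)^2\lesssim V/k$.

*Pinned functions.* On the shell $E$, put
$$\hat r_{\rm pin}=\frac{\mathbf 1\{\text{single probe in }E\}}{\omega_E(1-\gamma)/2}\,Y+\frac{\mathbf 1\{\text{pair probe in }E\}}{\omega_E\gamma/2}\,X,$$
where the probes are those of step 4. The second term is omitted if $\gamma=0$, in which case (3) forces $i_E=J'$. The mean is $r_{J'}$, and the second moment is at most $(4v_Y+2v_X/\gamma)/\omega_E$. Summed against $\omega_Eq_E$ and over shells, this bound is $\lesssim V$ by (3).

*Whole slates.* A heavy arm $a$ is played with known probability $p'(a)\ge p(a)/2>1/4$. Define
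$$\hat G_t(f)=\sum_{a\in B_f}\frac{\mathbf 1\{a\in S_t\}\,r(a)}{p'(a)}+\sum_{a\in\Lambda_f}\hat r(a),$$
where $\hat r$ is $\hat r_{\rm free}$ or $\hat r_{\rm pin}$ according to the type of $f$. These values are defined because $P_t(f)>0$.

Averaging over $r$ turns $r_j$ into a cell average of the Lipschitz function $\mu$. The bias is therefore at most $4k\delta_J\le8\epsilon$ for free $f$, and at most $4\delta_{J'}\le8\epsilon$ for pinned $f$. Finally,
$$\hat G_t(f)^2\le32k^2+2|\Lambda_f|\sum_{a\in\Lambda_f}\hat r(a)^2.$$
Define $v_t(f)$ by substituting the second-moment bounds above. Since $|\Lambda_f|\le k$ for free $f$ and $|\Lambda_f|=1$ for pinned $f$, the $P_t$-average of $v_t$ is $\lesssim V$. $\square$

**Lemma 5.** *The conditional expected regret of the slate played in round $t$ is at most $5\bar R_t+\epsilon$.*

*Proof.* Let $\theta$ be the $k$-th largest value of $\mu$. A random slate with inclusion probabilities $p'$ has expected regret
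$$\sum_a\Big[p'(a)(\theta-\mu(a))_++(1-p'(a))(\mu(a)-\theta)_+\Big].\tag{4}$$
With $p$ in place of $p'$, this is $\bar R_t$. We compare the two term by term.

A light arm is played only if it lies in $S_f$ or in a probe. For such an arm $a$, in shell $E$,
$$p'(a)\le p(a)+2\,\mathbb EM\,q_{\rm free}(a)+\omega_Eq_E(a)\le2p(a).$$
Also $1-p'(a)\le1\le2(1-p(a))$.

A heavy arm has $p'(a)\le p(a)$, and it is absent only if it is outside $S_f$ or is evicted. Eviction in step 3 requires $a\notin S_{f'}$. The event on which $f'$ is conditioned has mass at least $P_t(\text{lone})/2$. So this eviction has probability at most
$$P_t(\text{lone})\cdot\frac{1-p(a)}{P_t(\text{lone})/2}=2(1-p(a)).$$
Thus, apart from evictions in step 4, (4) is at most $3\bar R_t$.

Step 4 evicts only when $k\ge2$. It then evicts a fixed arm $o\in B$, with probability at most $\gamma P_t(\text{pinned})$. Some $o'\notin B$ has $\rho(o,o')=g(B)$, so
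$$(\mu(o)-\theta)_+\le g(B)+(\mu(o')-\theta)_+.$$
Either $o'$ is light, or it is heavy and absent from every pinned slate. In both cases $P_t(\text{pinned})\le2(1-p(o'))$. This eviction therefore adds at most $\gamma g(B)+2\bar R_t\le\epsilon+2\bar R_t$. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $\epsilon=\Psi/T$ and $U=\epsilon^2T/L\ge k^2$. Then $J'\le J\le\log_2T$. For $1\le j\le J$ we have $kT\delta_j>\Psi$, so the definition of $\Psi_{\rm free}$ gives
$$k(\delta_j+\nu)^2Z(\delta_j;\mathcal A)\le U.\tag{5}$$
Hence the left side of (2) is at most $UJ^2$.

Given $B$, take as shells the nonempty sets $\{a\notin B:\delta_{s+1}<\rho(a,B)\le\delta_s\}$ for $0\le s\le J'$, and one inner shell containing the remaining arms. The inner shell has $Z(\delta_{J'};E)\le k-1$. With $i_E=J'$, it contributes $O(k)$ to (3).

For any other shell, put $\lambda=\delta_{s+1}\ge\lambda_E/2$. For $1\le j\le J'$ we have $T\delta_j>\Psi$, so the definition of $\Psi_{\rm pin}$ gives
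$$(\lambda+\nu)^2Z(\delta_j;E)\le U\qquad\text{or}\qquad g(B)(\delta_j+\nu)^2Z(\delta_j;E)\le\epsilon U.$$
Let $i_E$ be the last such $j$ satisfying the first inequality, or $0$ if there is none. All later levels satisfy both the second inequality and (5). The shell thus contributes at most $1+4U+2UJ'^2$ to (3).

There are at most $J'+2$ shells. So Proposition 1 applies with $V\lesssim U\log^3T$, which gives $R^*\lesssim\Psi\log^{3/2}T$.

*Lower bound.* In either supremum, a term with packing number below $32k$ is $\lesssim k\sqrt{TL}$. Every other term of $\Psi_{\rm free}$ is $\lesssim kR^*$, by Theorem 1(a) with $m=1$.

Let $\Theta$ be any other term of $\Psi_{\rm pin}$. If $\Theta\le Tg(B)$, then Theorem 1(b) gives $\Theta\lesssim R^*$. Otherwise
$$\Theta^3\le g(B)(\delta+\nu)^2ZLT^2\le\Theta(\delta+\nu)^2ZLT.$$
Together with $\Theta\le T\delta$, this gives $\Theta\le\Psi_{\rm free}$. Hence $\Psi\lesssim k(R^*+\sqrt{TL})$. $\square$

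## Appendix C: The Grid

Constants here may depend on $d$. With $s=\|a-b\|/\|a-y\|$,
$$\tfrac12\min\{1,s\}\le\rho_y(a,b)\le2s.\tag{6}$$
For the lower bound, the integral along any path is at least $\log(1+s)$. For the upper bound, use the straight segment if $s\le1/2$, and $\rho\le1$ otherwise.

**Lemma 6.** *For every location, $Z(\delta;\mathcal A)\lesssim\delta^{-d}\log A$. If $d,k\ge2$, every set $B$ of $k-1$ arms has $g(B)\lesssim k^{-1/d}$.*

*Proof.* There are $O(1)$ arms within Euclidean distance $1$ of $y$. The rest lie in $O(\log A)$ dyadic annuli around $y$. By (6) and a volume bound, each annulus holds $O(\delta^{-d})$ arms at mutual distance greater than $\delta$.

For the second claim we may assume $k$ is large. Remove the arms with $\|a-y\|_\infty\le k^{1/d}/4$. They form a box with fewer than $k-1$ arms and all sides shorter than $N$. Since $d\ge2$, the remaining grid is connected. It contains an arm of $B$ and an arm outside $B$, and hence two such arms that are adjacent. Apply (6) to them. $\square$

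**Lemma 7.** *There are a location and a set $B$ of $k-1$ arms with the following properties. If $k\ge2$, then $g(B)=1$ for $d=1$ and $g(B)\gtrsim k^{-1/d}$ for $d\ge2$. For every $\delta\in[(kT)^{-1/d},1]$, there are $Z\gtrsim\delta^{-d}\log A$ sets of $k$ arms, with $Z\ge16$, at mutual distance $\gtrsim\delta$ and at distance $\gtrsim1$ from $B$.*

*Proof.* For $d=1$, take $y=k-\frac12$ and $B=\{1,\dots,k-1\}$. Every path from $B$ to another arm crosses $y$. For $d\ge2$, take $y=0$ and any $B\subseteq\{1,\dots,\lceil k^{1/d}\rceil\}^d$ of size $k-1$, and use (6).

Consider the cubes $[4^i,2\cdot4^i)^d$ with $\sqrt N\le4^i\le N/2$. There are $\asymp\log A$ of them, and at least $16$. By (6), they are at distance $\gtrsim1$ from each other and from $B$.

Each cube contains $\gtrsim\delta^{-d}$ subcubes of side $\lfloor\delta4^i\rfloor$, separated by gaps of that same width. These subcubes are at mutual distance $\gtrsim\delta$. Each contains at least $2^{-d}\delta^d\sqrt A\ge2^{-d}kT\ge k$ arms. $\square$

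**Proof of Theorem 3.** *Lower bounds.* Use the sets of Lemma 7. Theorem 1(a) with $m=k$ and $\delta=1$ gives $R^*\gtrsim k\sqrt{TL}$. For general $\delta$ it gives
$$R^*/T\gtrsim\min\Big\{k\delta,\ (\delta+\nu)\sqrt{k\delta^{-d}/\tau}\Big\}.$$
The choices $\delta=(k\tau)^{-1/(d+2)}$, $\delta=1$ and $\delta=(k\tau)^{-1/d}$ give row 1 and the first summands of rows 3 and 4, respectively.

Theorem 1(b), with one arm from each set, $\lambda\asymp1$ and $g=g(B)$, gives
$$R^*/T\gtrsim\min\Big\{\delta,\ g,\ (\delta^d\tau)^{-1/2},\ (g\delta^{2-d}/\tau)^{1/3}\Big\}.$$
This also holds when $Z<32k$, because the third entry is then $\lesssim k\sqrt{L/T}$.

The choices $\delta=\tau^{-1/(d+2)}$ and $\delta=\tau^{-1/5}$ give row 2 and the second summand of row 3. If $k\le\tau$, the choice $\delta=(k^{1/d}\tau)^{-1/(d+1)}\le k^{-1/d}$ gives the second summand of row 4. If $k>\tau$, that summand is at most $\tau^{-1/d}$ and is dominated by the first.

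*Upper bounds.* Let $\epsilon=k\sqrt{L/T}+\phi$ and $U=\epsilon^2\tau\log A\ge k^2$. Use the single shell $E=\mathcal A\setminus B$. By Proposition 1, it suffices to bound the left sides of (2) and (3) by $O(U)$.

If $J=0$ or $J'=0$, the corresponding left side is $O(1)$. Otherwise $\delta_J\asymp\epsilon/k$ and $\delta_{J'}\asymp\epsilon$. Lemma 6 and geometric summation then give the following bounds, in units of $\log A$.

| Case | $i_E$ | Left side of (2) | Left side of (3) |
|---|---|---|---|
| Rows 1 and 2 | $J'$ | $k(k/\epsilon)^d$ | $\epsilon^{-d}$ |
| Row 3 | $\lfloor J'/2\rfloor$ | $k$ | $\epsilon^{-1/2}$ |
| Row 4, $d\ge3$ | $0$ | $k(k/\epsilon)^{d-2}$ | $(1+k^{-1/d}/\epsilon)\,\epsilon^{2-d}$ |

Each entry is $\lesssim\epsilon^2\tau$ because $\epsilon\ge\phi$. In row 4 with $d=2$, each sum $D$ has $O(\log T)$ terms of size $O(\sqrt{\log A})$. This multiplies $V$ by $\log^2T$ and the regret by $\log T$. $\square$

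**Proof of Corollary 1.** Doubling the arms leaves all packing numbers unchanged. So the bound on (2) and the lower bound $T\tau^{-1/d}$ carry over.

If $k$ is even, every set of $k-1$ arms separates two arms at the same point, so its isolation is zero. With $i_E=0$, the left side of (3) is then $\lesssim\epsilon^{2-d}\log A$. Proposition 1 with $\epsilon\asymp\tau^{-1/d}$ gives the matching upper bound.

If $k\ge3$ is odd, let $B$ in Lemma 7 consist of $(k-1)/2$ complete pairs. Its isolation is at least a constant depending on $d$ and $k$, and every isolation is at most $1$. Both arguments for row 4 then give $R^*\asymp T\tau^{-1/(d+1)}$. $\square$
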